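\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\Real{\mathbb R}
\def\Z{\mathbb Z}
\def\curl{\operatorname{curl}}
\def\dv{\operatorname{div}}
\def\Re{\operatorname{Re}}
\def\eps{\varepsilon}

\title{Translation-invariant superlensing by periodic dielectric slabs in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pendry's perfect lens requires a negative refractive index. We show that, at a fixed frequency $\omega$, it can be approximated for the three-dimensional Maxwell equations by a nonmagnetic biperiodic slab made of air, any one lossless dielectric denser than air, and an arbitrarily weak absorber. The slab reproduces, to any prescribed accuracy in operator norm, all fields with transverse wave numbers up to $K$, apart from an arbitrarily thin annulus of grazing waves. The period can be any fixed length above a threshold set by the contrast and the wavelength. As $K\to\infty$, the image of a point source converges to the object field, uniformly in the lateral position of the source.

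The thickness of the slab is $O(K^2/\omega^3)$. For large $K$ this order is necessary among periodic slabs whose permittivity has a given bound and real part at least one. The construction gives no estimate of fabrication tolerances.
\end{abstract}

\section{Introduction}

Veselago \cite{Veselago} observed that a flat slab whose permittivity and permeability both equal $-1$ brings rays to a focus. Pendry \cite{Pendry} argued that it also restores evanescent waves, so that its resolution is unlimited. Such a slab has no optical axis, and it images a source equally well in every lateral position. Proofs of superlensing have been given by Milton \textit{et al.} \cite{MNMP} and by Nguyen \cite{Nguyen}, among others. They depend on coefficients that change sign.

Much effort has gone into obtaining the same effect from ordinary materials. Luo \textit{et al.} \cite{Luo} showed that a photonic crystal slab amplifies some evanescent waves, and they related its resolution to the surface period. Tsang and Psaltis \cite{Tsang} found that two dielectric waveguides amplify particular spatial frequencies without reflection. Maslovski and Tretyakov \cite{Maslovski} expressed perfect lensing as a condition on the transfer matrix, and proposed to meet it with two idealized sheets. The fish-eye proposal of Leonhardt and Philbin \cite{Leonhardt} has a positive index, but it is magnetic and is not a flat slab.

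Dobson and Simeonova \cite{DS} asked for the best image that any periodic slab with bounded positive permittivity can produce. In the two-dimensional $E$-parallel case they proved that an optimal absorbing structure exists, and they computed spot sizes between $0.28$ and $0.43$ wavelengths. Their work leaves open how good the image can ultimately be. It also leaves open the three-dimensional problem, and the design of a lens whose focus survives a lateral displacement of the source.

We address these questions together, for the full Maxwell system and with the thickness as a free parameter. There is then no resolution limit at a single frequency, however weak the contrast. The imaging operator can be brought close in norm to a translation-invariant operator which equals the identity on a prescribed band $|\xi|\le K$, away from grazing incidence. The slab uses air, one lossless dielectric and a weak absorber, and its period is any sufficiently large fixed length. We also determine the cost: as the thickness $b$ grows, the attainable bandwidth is of exact order
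\[
K\asymp\omega\sqrt{\omega b}.
\]
The lower bound on $b$ is a channel count, in the spirit of Miller \cite{DMiller}.

The main difficulty is translation invariance. Evanescent waves are amplified by resonance, and a resonance of a periodic structure normally moves with the quasi-momentum, whereas a lens must work at all quasi-momenta at once. We use modes of compact support, whose frequencies do not move at all. Such modes reflect the failure of unique continuation found by Pli\'s \cite{Plis} and Miller \cite{KMiller}. Examples were given by Filonov \cite{Filonov} for a scalar equation and by Demchenko \cite{Demchenko} for Maxwell's equations. We need nonmagnetic examples of small contrast, supported in domains with long thin branches, and we construct them below. As in these works and in Meshkov \cite{Meshkov}, the method is to splice waves of increasing frequency and read off the coefficient afterwards.

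After a slight perturbation, each mode acts as a nonlocal polarizability of rank one, with a sign and a profile that we can choose. The synthesis of nonlocal laws from thin connections is an idea of Camar-Eddine and Seppecher \cite{CS}; see also Milton and Seppecher \cite{MS} for networks at a fixed frequency. Those constructions use unbounded contrast or ideal circuit elements. Here the contrast stays fixed.

Section 2 sets up the scattering problem. Section 3 states the results and proves the lower bound on thickness. Section 4 describes an ideal nonlocal lens, and Section 5 constructs the modes. In Section 6 we assemble the modes into a dielectric slab that imitates the ideal lens.

\section{Model problem}

We choose the unit of length so that $\omega=1$. In a nonmagnetic medium with permittivity $\rho$, the electric field satisfies
\begin{equation}\label{maxwell}
\curl\curl E-\rho E=0.
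\end{equation}

\subsection{Periodic structure}

Write $x=(x',z)\in\Real^2\times\Real$. We assume that $\rho$ is bounded, is $a\Z^2$-periodic in $x'$, and equals $1$ outside the slab $-b<z<0$. The object plane is $z=h$ and the image plane is $z=-b-h_1$, where $h,h_1>0$. Matrix-valued permittivities will appear only in intermediate steps.

A field is \emph{$\alpha$-periodic} if it has the form $\sum F_\xi(z)e^{i\xi\cdot x'}$, with $\xi$ ranging over $\alpha+(2\pi/a)\Z^2$. Norms and inner products of such fields are those of $L^2$ over one period cell. Let $\beta(\xi)=\sqrt{1-|\xi|^2}$, taken nonnegative or positive imaginary. For $|\xi|>1$ put $\kappa=|\beta|$.

An \emph{object} is a square-integrable field $f=\sum f_\xi e^{i\xi\cdot x'}$ with $f_\xi\in\mathbb C^3$ and $f_\xi\cdot(\xi,-\beta)=0$. It generates the incident field
\[
E_i=\sum f_\xi e^{i\xi\cdot x'-i\beta(z-h)},\qquad z<h.
\]
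A \emph{solution} with object $f$ is an $\alpha$-periodic field $E$, locally in $H(\curl)$, which satisfies (\ref{maxwell}) for $z<h$ and has the expansions
\begin{equation}\label{rad}
\begin{aligned}
E&=E_i+\sum r_\xi e^{i\xi\cdot x'+i\beta(z-h)}, &&0<z<h,\\
E&=\sum g_\xi e^{i\xi\cdot x'-i\beta(z+b+h_1)}, &&z<-b.
\end{aligned}
\end{equation}
We call $g=\sum g_\xi e^{i\xi\cdot x'}$ the \emph{image} and $r=\sum r_\xi e^{i\xi\cdot x'}$ the \emph{reflection}. We write $m(D)$ for the Fourier multiplier with symbol $m(\xi)$, and $Q=(0,a)^2\times(-b-h_1,h)$.

As in \cite{DS}, a general object on $\Real^2$ is decomposed into $\alpha$-periodic ones by the Floquet transform. Its image $\mathcal If$ is obtained by integrating over the Brillouin zone.

\subsection{Existence and convergence of solutions}

\begin{lemma}\label{fredholm}
Let $\rho$ be scalar with $\Re\rho\ge1$. For almost every $\alpha$, uniqueness of solutions implies existence for every object.
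\end{lemma}

\begin{proof}
Exclude the null set of $\alpha$ for which some $\beta(\xi)$ vanishes. Let $G_\alpha$ be the outgoing inverse of $-\Delta-1$, which acts on the $\xi$th coefficient by convolution with $ie^{i\beta|z|}/(2\beta)$. The problem is equivalent to the equation
\[
E-(1+\nabla\dv)G_\alpha(\rho-1)E=E_i
\]
in $L^2$ of one cell of the slab. The difference $G_\alpha-(1-\Delta)^{-1}$ gains four derivatives. Hence the operator on the left is a compact perturbation of $I+B(\rho-1)$, where $B\ge0$ is the compression of $-\nabla\dv(1-\Delta)^{-1}$ to the slab. This last operator is invertible, because $I+B^{1/2}(\rho-1)B^{1/2}$ is coercive. The Fredholm alternative applies.
\end{proof}

We use two facts from homogenization theory \cite{Allaire,Tartar}.

\begin{itemize}
\item[(H1)] Suppose that real symmetric coefficients $\rho_j$ H-converge to $\eps$, that $F_j\rightharpoonup F$ in $L^2$, and that $\curl F_j$ and $\dv(\rho_jF_j)$ are precompact in $H^{-1}_{\rm loc}$. Then $\rho_jF_j\rightharpoonup\eps F$.
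\item[(H2)] For every $\rho_1>1$ there are $k$ with $1<k^2<\rho_1$ and $\delta>0$ with the following property. On a bounded open set, every measurable real symmetric matrix field with $|\eps-k^2I|\le3\delta$ is an H-limit of scalar coefficients taking only the values $1$ and $\rho_1$.
\end{itemize}

Statement (H2) follows from the Murat--Tartar and Lurie--Cherkaev description of two-phase composites \cite[Chapter 2]{Allaire}. One takes $k^2$ strictly between the Hashin--Shtrikman bounds for equal volume fractions.

\begin{lemma}\label{compact}
Let $\rho_j$ be uniformly bounded, with uniformly positive definite Hermitian parts. Suppose that, on an open set,
\[
\curl\curl F_j-\rho_jF_j=J_j,
\]
where $F_j\in H_{\rm loc}(\curl)$, $F_j\rightharpoonup F$ in $L^2_{\rm loc}$, and $J_j$ converges locally in the dual norm of $H(\curl)$. Then $\curl F_j$ is bounded in $L^2_{\rm loc}$ and $\dv(\rho_jF_j)$ converges in $H^{-1}_{\rm loc}$. If $F=0$, then $F_j\to0$ strongly in $L^2_{\rm loc}$.
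\end{lemma}

\begin{proof}
Test the equation with $\chi^2F_j$, where $\chi$ is a cutoff, and then with gradients. This gives the first two assertions. If $F=0$, the div-curl lemma gives $\int\chi^2\rho_jF_j\cdot\overline{F_j}\to0$. Now take real parts.
\end{proof}

\section{Optimal design}

\subsection{Problem formulation}

A perfect lens has $g=f$ and $r=0$ for every object. We ask for this on a band $|\xi|\le K$, with an error that is small uniformly in $\alpha$, and we seek the least thickness that permits it.

\begin{theorem}\label{main}
For every $\rho_1>1$ there is $C=C(\rho_1)$ with the following property. Let
\[
a\ge C,\quad h,h_1>0,\quad 0<\gamma\le1,\quad K\ge2,\quad 0<\tau<\tfrac12,\quad \eta>0.
\]
There is a continuous radial function $m$, supported in $|\xi|\le2K$, with $|m|\le1$ and
\[
m(\xi)=1\quad\mbox{when } |\xi|\le K \mbox{ and } \bigl||\xi|-1\bigr|\ge\tau,
\]
and there is a slab of period $a$ and thickness $b\le CK^2$, whose scalar permittivity takes only the values $1$, $\rho_1$ and $1+i\gamma$, such that for all $\alpha$ every solution satisfies
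\begin{equation}\label{est}
\|g-m(D)f\|\le e(f),\qquad \|r\|\le\|f-m(D)f\|+e(f).
\end{equation}
Here
\[
e(f)=\eta\|f\|+C\gamma^{-1}e^{-K}\|1_{|D|>K}f\|.
\]
Moreover $\|E\|_{L^2(Q)}\le C'\|f\|$, where $C'$ depends on the slab and on $h,h_1$, but not on $\alpha$. These estimates persist if a sufficiently small absorption is added throughout the slab.
\end{theorem}

The proof occupies Sections 4--6. The last bound gives uniqueness, so Lemma~\ref{fredholm} gives existence for almost every $\alpha$. By Plancherel's theorem, on objects in $L^2(\Real^2)$,
\begin{equation}\label{opnorm}
\|\mathcal I-m(D)\|\le\eta+C\gamma^{-1}e^{-K}.
\end{equation}
An object whose spectrum lies in the stated band is reproduced with relative error at most $\eta$, and its relative reflection is at most $\eta$. The bound on the thickness does not depend on $\eta$, $\tau$, $\gamma$, $h$ or $h_1$.

\begin{corollary}\label{cor}
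Fix $\rho_1,a,h,h_1,\gamma$ as above, and let $T_y$ denote translation by $y\in\Real^2$. There is a sequence of such slabs for which
\[
\sup_y\|\mathcal I_jT_yf-T_yf\|_{L^2(\Real^2)}\to0
\]
for every object $f\in L^2(\Real^2)$. If instead $\hat f\in L^1$, the convergence holds in $L^2$ of each period cell, uniformly in the cell and in $y$. The second case includes the field of a point dipole at any point above the object plane.
\end{corollary}

\begin{proof}
Take $K=j$ and $\eta=\tau=1/j$. Then $m_j\to1$ boundedly almost everywhere, and $m_j(D)$ commutes with translations. So (\ref{opnorm}) gives the first assertion.

The Floquet components of $f$ satisfy $\int\|f_\alpha\|\,d\alpha\le C_a\|\hat f\|_{L^1}$. Integrating (\ref{est}) in $\alpha$ therefore bounds the error on any cell by
\[
o(1)\|\hat f\|_{L^1}+C_a\|(1-m_j)\hat f\|_{L^1},
\]
and this bound is unchanged by translation of $f$. For a dipole at height $h'>h$, Weyl's plane wave expansion bounds $|\hat f|$ by a multiple of $(1+|\xi|^2)|\beta|^{-1}|e^{i\beta(h'-h)}|$, which is integrable.
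\end{proof}

\subsection{A lower bound on the thickness}

\begin{theorem}\label{lower}
For every $\rho_2>1$ there is $C=C(\rho_2)$ with the following property. Consider a slab of any period whose scalar permittivity satisfies $\Re\rho\ge1$ and $|\rho|\le\rho_2$. Let $K\ge C\max(1,1/h)$. Suppose that for almost every $\alpha$ solutions are unique, and that $\|g-f\|\le\frac12\|f\|$ for all objects with frequencies in $K/2\le|\xi|\le K$. Then $b\ge K^2/C$.
\end{theorem}

\begin{proof}
Fix such an $\alpha$ for which Lemma~\ref{fredholm} applies, and let $\Lambda\ge2$ be a constant to be chosen. The scattered field $F=E-E_i$ extends to all $z$ and satisfies
\begin{equation}\label{scat}
\curl\curl F-\rho F=(\rho-1)E_i.
\end{equation}
Divide $(-b,0)$ into $\lceil b\Lambda\rceil$ equal intervals. For each $|\xi|\le\Lambda$, require that $F_\xi$ vanish outside the slab and have mean zero on each interval. This imposes at most $7+3b\Lambda$ linear conditions on $f$ for each such $\xi$. We claim that no nonzero object with frequencies in the annulus satisfies all these conditions.

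Suppose that $f$ does. All remaining exterior modes are evanescent, so $F\in H(\curl)$ on the whole cylinder $(0,a)^2\times\Real$. Since $\kappa\ge K/4$ on the annulus,
\[
N:=\|E_i\|_{L^2(z<0)}\le CK^{-1/2}e^{-Kh/4}\|f\|.
\]
Write $F=F_L+F_T$, where the Fourier transforms of the two parts are parallel and orthogonal to the three-dimensional frequency. Testing (\ref{scat}) with $F$ and with $F_L$ gives
\[
\|\curl F\|\le C(\|F\|+N),\qquad \|F_L\|\le C(\|F_T\|+N).
\]
The part of $F_T$ with frequency above $\Lambda^{1/2}$ has norm at most $\Lambda^{-1/2}\|\curl F\|$. For $|\xi|\le\Lambda$, our conditions make $F_\xi$ the $z$-derivative of a function of norm at most $\Lambda^{-1}\|F_\xi\|$. So the part of $F$ with frequency below $\Lambda^{1/2}$ has norm at most $\Lambda^{-1/2}\|F\|$. Altogether
\[
\|F\|\le C\Lambda^{-1/2}\|F\|+CN.
\]
We fix $\Lambda=\Lambda(\rho_2)$ so that this yields $\|F\|\le CN$.

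Below the image plane, an evanescent coefficient $E_\xi$ has squared norm $|g_\xi|^2/(2\kappa)$. Hence the part of $g$ in the annulus has norm at most $CK^{1/2}N\le Ce^{-Kh/4}\|f\|$. For large $Kh$ this is less than $\frac12\|f\|$, contrary to the hypothesis. This proves the claim.

It follows that
\[
\#\{\xi:K/2\le|\xi|\le K\}\le(7+3b\Lambda)\,\#\{\xi:|\xi|\le\Lambda\}.
\]
Averaging over $\alpha$ gives $\frac34K^2\le(7+3b\Lambda)\Lambda^2$, which proves the theorem.
\end{proof}

\section{A nonlocal lens}

Let $b>8$. For $-b<z<0$, let $d(z)$ be the distance to the nearer face of the slab. We call the two layers $\{d<3\}$ the \emph{gaps}, and the rest of the slab the \emph{interior}.

Throughout this section, $\rho_\infty$ equals $1$ outside the interior. In the interior it equals $1+i\gamma$, except on a periodic family of disjoint closed balls in $\{d>4\}$, called the \emph{cores}. On the cores it is any bounded, periodic, real symmetric matrix field. We construct a Hermitian operator $\mathcal Y$, acting in the gaps, such that
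\begin{equation}\label{ideal}
\curl\curl E-\rho_\infty E=\mathcal YE
\end{equation}
describes a lens. The operator passes the field directly from one gap to the other.

\subsection{Construction}

Fix $\xi$, and let $L$ denote $\curl\curl-1$ acting on fields $F(z)e^{i\xi\cdot x'}$. We call solutions of $LF=0$ \emph{free waves}. Let $t$ be a real horizontal unit vector orthogonal to $\xi$. Each free wave is uniquely a sum
\[
v_1(z)\,t\,e^{i\xi\cdot x'}+\curl\bigl(v_2(z)\,t\,e^{i\xi\cdot x'}\bigr),\qquad v_i''+\beta^2v_i=0.
\]
We call $v_1,v_2$ its \emph{amplitudes}. Up to sign, the tangential components of $F$ and $\curl F$ are $v_1,v_1',v_2,v_2'$. For two free waves with amplitudes $v_i$ and $\tilde v_i$, the boundary term in Green's formula for $L$ is the constant
\[
\sum_{i=1}^2\bigl(v_i\overline{\tilde v_i'}-v_i'\overline{\tilde v_i}\bigr).
\]
Consider pairs $u=(u_+,u_-)$ of free waves, associated with the upper and lower gaps. Let $[u,\tilde u]$ be the boundary term of $u_+,\tilde u_+$ minus that of $u_-,\tilde u_-$. This is a nondegenerate form on a space of dimension eight.

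Put $z_+=z-h$ and $z_-=z+b+h_1$. Let $\sigma(\xi)=\max(0,\tau-||\xi|-1|)$, and define
\[
m(\xi)=\frac{2i\beta}{2i\beta-\sigma}\quad(|\xi|\le K),\qquad
m(\xi)=\max\Bigl(0,2-\frac{|\xi|}{K}\Bigr)\quad(|\xi|\ge K).
\]
This function has the properties listed in Theorem~\ref{main}.

Let $\mathcal X_\xi$ be the space of pairs $u$ for which, in each of the two polarizations, the pair of amplitudes $(v_+,v_-)$ satisfies the following conditions. For $|\xi|\le K$,
\begin{equation}\label{low}
v_+(h)=v_-(-b-h_1),\qquad v_+'(h)-v_-'(-b-h_1)=\sigma v_+(h).
\end{equation}
For $|\xi|\ge K$,
\begin{equation}\label{high}
(v_+,v_-)\in\operatorname{span}\bigl\{(e^{\kappa z_+},me^{\kappa z_-}),\ (me^{-\kappa z_+},e^{-\kappa z_-})\bigr\}.
\end{equation}
When $|\xi|\le K$ and $\sigma=0$, condition (\ref{low}) says that $u_-$ is a vertical translate of $u_+$. This is the perfect lens condition. The term $\sigma$ prevents a resonance at grazing incidence.

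The two definitions agree at $|\xi|=K$, and $\mathcal X_\xi$ depends continuously on $\xi\in\Real^2$. It has dimension four, and direct computation shows that $[\cdot,\cdot]$ vanishes on it. Hence it is its own orthogonal complement for this form. For $|\xi|\ge2K$ it consists of all pairs of waves that decay into the slab.

Choose a smooth real $\theta(z)$ equal to $1$ for $d\le1$ and to $0$ for $d\ge2$. Choose a continuous radial $q(\xi)\in[0,1]$ equal to $0$ for $|\xi|\le2K$ and to $1$ for $|\xi|\ge3K$. Regarding a pair $u$ as a field on the two gaps, set
\[
\mathcal W_\xi=\{(\theta+q(1-\theta))u:\ u\in\mathcal X_\xi\}.
\]
For $w\in\mathcal W_\xi$, the field $Lw$ is supported in $1\le d\le2$. Green's formula on the gaps gives
\begin{equation}\label{sym}
\langle Lw,\tilde w\rangle=\langle w,L\tilde w\rangle\qquad(w,\tilde w\in\mathcal W_\xi),
\end{equation}
since the boundary terms add up to $(1-q^2)[u,\tilde u]=0$.

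Let $\psi\ge0$ be smooth, compactly supported in $0<d<1$, and not identically zero in either gap. The form $\langle\psi F,G\rangle$ is positive definite on $\mathcal W_\xi$. Let $\Pi$ be the projection of $L^2$ of the gaps onto $\mathcal W_\xi$ that is orthogonal for this form. The range of its $L^2$ adjoint $\Pi^*$ is $\psi\mathcal W_\xi$. Define
\[
Y(\xi)=L\Pi+(L\Pi)^*-\Pi^*L\Pi,\qquad (\mathcal YE)_\xi=Y(\xi)E_\xi.
\]
By (\ref{sym}), $Y(\xi)$ is Hermitian and $Y(\xi)w=Lw$ for $w\in\mathcal W_\xi$. It is continuous in $\xi$, vanishes for $|\xi|\ge3K$, and satisfies $Y(-\xi)=\overline{Y(\xi)}$.

\begin{lemma}\label{ideallemma}
For any $\alpha$, let $E$ satisfy (\ref{ideal}) and (\ref{rad}). Then (\ref{est}) holds with $\eta=0$ and an absolute constant $C$. If $f=0$, then $E$ vanishes outside the cores.
\end{lemma}

\begin{proof}
For $w\in\mathcal W_\xi$ we have
\[
\langle LE_\xi,w\rangle=\langle YE_\xi,w\rangle=\langle E_\xi,Lw\rangle.
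\]
So the boundary terms in Green's formula for $E_\xi$ and $w$ on the gaps add up to zero.

\emph{Frequencies $|\xi|\le2K$.} Here $w=0$ for $d\ge2$. Thus the pair of free waves representing $E_\xi$ above and below the slab is orthogonal to $\mathcal X_\xi$, and so belongs to $\mathcal X_\xi$. In either polarization, write its amplitudes as
\[
v_+=Ae^{-i\beta z_+}+Be^{i\beta z_+},\qquad v_-=Te^{-i\beta z_-}.
\]
Condition (\ref{low}) gives $T=mA$ and $B=(m-1)A$, including when $\beta=0$. Condition (\ref{high}) gives $T=mA$ and $B=0$. The two polarizations are orthogonal, and upward and downward waves with equal amplitudes have field vectors of equal length. Hence
\begin{equation}\label{lowest}
g_\xi=mf_\xi,\qquad |r_\xi|\le|1-m|\,|f_\xi|.
\end{equation}

\emph{Frequencies $|\xi|>2K$.} In $2<d<3$ the field $E_\xi$ is a free wave. Take $w$ supported in one gap. The vanishing of the boundary terms says that the outgoing wave beyond that face is $q$ times the continuation of the outward-decaying part of $E_\xi$ in $2<d<3$.

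Let $N_\xi$ be the $L^2$ norm of $E_\xi$ on $\{3<d<4\}$. There $E_\xi''=(|\xi|^2-1-i\gamma)E_\xi$, so the tangential traces of $E_\xi$ and of its curl at $d=3$ are at most $C|\xi|^2N_\xi$. These traces are continuous across the interface. Therefore
\begin{equation}\label{highest}
|r_\xi|+|g_\xi|\le C|\xi|^3e^{-3\kappa}N_\xi\le Ce^{-2|\xi|}N_\xi.
\end{equation}

Now multiply (\ref{ideal}) by $\overline E$, integrate over one cell of a slightly enlarged slab, and take imaginary parts. The Hermitian term and the cores contribute nothing. Frequencies $|\xi|\le2K$ carry no net flux, since their exterior pairs lie in $\mathcal X_\xi$. Each other frequency contributes at most $C|\xi||f_\xi||r_\xi|$. With sums over $|\xi|>2K$, we obtain
\begin{equation}\label{energy}
\gamma\sum N_\xi^2\le\frac{\gamma}{a^2}\int_{\rho_\infty=1+i\gamma}|E|^2\le C\sum|f_\xi|N_\xi.
\end{equation}
Thus $\sum N_\xi^2\le C\gamma^{-2}\sum|f_\xi|^2$. Together with (\ref{lowest}) and (\ref{highest}), this proves the estimates.

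\emph{The case $f=0$.} The estimates give $r=g=0$, and (\ref{energy}) gives $E=0$ in the absorber. So $E_\xi$ vanishes near $d=0$ and in $2<d<3$. Put
\[
w=\Pi E_\xi=(\theta+q(1-\theta))u,\qquad F=E_\xi-w.
\]
Since $\Pi F=0$, we have $LF=YF=(L\Pi)^*F=\psi\tilde w$ for some $\tilde w\in\mathcal W_\xi$, with underlying pair $\tilde u\in\mathcal X_\xi$. In particular $F$ is free for $d\ge1$, where it must equal $-qu$. Near $d=0$ it equals $-u$. Green's formula on $\{d<1\}$ gives
\[
\int\psi|\tilde w|^2=\langle LF,\tilde w\rangle=-(1-q)[u,\tilde u]=0.
\]
Hence $F$ is free throughout the gaps, so $F=-u$. It follows that $E_\xi=0$ for $d<1$. Then $w=\Pi E_\xi=0$, so $u=0$ and $E_\xi=0$ in the gaps.
\end{proof}

\subsection{Reduction to finitely many currents}

For a field $P$ with partial Fourier transform $\hat P(\xi,z)$, put
\[
P^\alpha=a^{-2}\sum_\xi\hat P(\xi,z)e^{i\xi\cdot x'}.
\]
If $P$ has compact support, then $P^\alpha=\sum_{l\in a\Z^2}e^{i\alpha\cdot l}P(x'-l,z)$.

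\begin{lemma}\label{factor}
Let $a\ge1$. There is $n\le C(aK)^2$, depending only on $a$ and $K$, and there are real fields $P_1,\dots,P_n$ and signs $\lambda_\nu=\pm1$, such that for all $\alpha$ and all $\alpha$-periodic $E$,
\[
\mathcal YE=\sum_{\nu=1}^n\lambda_\nu\langle E,P_\nu^\alpha\rangle P_\nu^\alpha.
\]
Each $\hat P_\nu$ is a continuous, compactly supported function of $\xi$, with values in $L^2$ of a fixed compact subset of the gaps.
\end{lemma}

\begin{proof}
Choose $O((aK)^2)$ continuous real functions $\chi$, each supported in a square of side $\pi/a$, with $\sum\chi^2=1$ on $|\xi|\le3K$. Over one square choose a continuous basis $w_1,\dots,w_4$ of $\mathcal W_\xi$, and write $\Pi=\sum\langle\cdot,l_i\rangle w_i$. With
\[
p_i^\pm=2^{-1/2}\bigl(Lw_i-\tfrac12\Pi^*Lw_i\pm l_i\bigr)
\]
we have $Y=\sum_{i,\pm}\pm\langle\cdot,p_i^\pm\rangle p_i^\pm$.

Define $\hat P=a\chi p_i^\pm$. The support of $\chi$ contains at most one point of $\alpha+(2\pi/a)\Z^2$. So $\langle\cdot,P^\alpha\rangle P^\alpha$ is the multiplier with symbol $\chi^2\langle\cdot,p_i^\pm\rangle p_i^\pm$. Summing gives the formula with complex fields $P$.

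Because $Y(-\xi)=\overline{Y(\xi)}$, the formula also holds with every $P$ replaced by $\overline P$. Averaging the two formulas replaces each $P$ by its real and imaginary parts.
\end{proof}

\section{Confined modes}

Fix $k$ and $\delta$ as in (H2). For real vectors $V$ and $U\ne0$, the symmetric matrix
\[
\Sigma(V,U)=\frac{VU^T+UV^T}{|U|^2}-\frac{(V\cdot U)\,UU^T}{|U|^4}
\]
satisfies $\Sigma U=V$ and $|\Sigma|\le3|V|/|U|$. We set $\Sigma=0$ wherever $V=0$. We write $B_R$ for the ball of radius $R$ about the origin.

\subsection{Modes with a prescribed envelope}

\begin{lemma}\label{envelope}
There is $\mu>0$ with the following property. Let $\Omega\ni0$ be a bounded domain in $\Real^3$, let $\phi\in C^\infty(\Omega)$ be real, and put $\ell=(k^2+|\nabla\phi|^2)^{-1/2}$. Suppose that $\phi\to-\infty$ and $\ell\to0$ at $\partial\Omega$, and that
\begin{equation}\label{slow}
\phi(0)=0,\qquad\nabla\phi(0)=0,\qquad|\nabla^2\phi|\le\mu\ell^{-2}.
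\end{equation}
Then there are a real symmetric matrix field $\eps$ and a real field $U\in H(\curl,\Real^3)$, both smooth in $\Omega$, such that:
\begin{itemize}
\item[(i)] $|\eps-k^2I|\le\delta$, $U=0$ outside $\Omega$, and $\curl\curl U=\eps U$ in $\Real^3$;
\item[(ii)] $0<|U|\le Ce^\phi$ almost everywhere in $\Omega$;
\item[(iii)] on $B_{1/k}$ we have $\eps=k^2I$ and $U=(\cos kz,\sin kz,0)$;
\item[(iv)] each derivative of $U$ and $\eps$ at $x$ is bounded in terms of $k$, $\delta$, and bounds for $\phi$ and its derivatives at $x$.
\end{itemize}
\end{lemma}

\begin{proof}
We use a Hertz potential $Z$. If $U=\mathcal EZ:=\nabla\dv Z+k^2Z$, then
\begin{equation}\label{hertz}
\curl\curl U=k^2U-k^2(\Delta+k^2)Z.
\end{equation}
The task is to make $(\Delta+k^2)Z$ pointwise small compared with $\mathcal EZ$. Put $M=\mu^{-1/3}$, which will be large, and
\[
\|F\|_j=\sup_\Omega e^{-\phi}\sum_{i\le j}\ell^i|\nabla^iF|.
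\]
Constants $C$ below are independent of $M$.

By (\ref{slow}), $|\nabla\ell|\le\mu$, and so $\ell\le\mu\operatorname{dist}(\cdot,\partial\Omega)$. The ball $B(x,10M\ell(x))$ therefore lies in $\Omega$. On this ball,
\[
\ell/\ell(x)=1+O(M^{-2}),\qquad \ell(x)|\nabla\phi-\nabla\phi(x)|=O(M^{-2}),
\]
and $\phi$ differs from its first-order Taylor polynomial at $x$ by $O(1/M)$.

\emph{Step 1: a sum of wave packets.} Take a maximal family of disjoint balls $B(x_c,M\ell_c/3)$, where $\ell_c=\ell(x_c)$, that includes $x_0=0$. The balls $B(x_c,M\ell_c)$ cover $\Omega$. Call $c$ and $c'$ neighbors if $B(x_c,2M\ell_c)$ and $B(x_{c'},2M\ell_{c'})$ meet. The number of neighbors of an index is bounded by an absolute constant. Take a partition of unity $\chi_c$ subordinate to these doubled balls, with $|\nabla^j\chi_c|\le C_j(M\ell_c)^{-j}$ and with $\chi_0=1$ on $B_{M/k}$.

Choose unit vectors $n_c\perp\nabla\phi(x_c)$ successively, starting with $n_0=e_3$, so that $|n_c\pm n_{c'}|\ge c_0>0$ for distinct neighbors. This is possible with an absolute $c_0$, because at least a circle of directions is available at each step. Here we use that the dimension is three. Set
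\[
\zeta_c=\nabla\phi(x_c)+in_c/\ell_c,\qquad\mbox{so that}\quad\zeta_c\cdot\zeta_c=-k^2.
\]
For $c\ne0$, let $p_c\perp n_c$ be a real unit vector of which $\nabla\phi(x_c)$ is a multiple. Let $p_0=e_1-ie_2$. Define
\[
Z_0=\sum_c\chi_c\,\ell_c^2\,e^{\phi(x_c)}\Re\bigl(p_ce^{\zeta_c\cdot(x-x_c)}\bigr),\qquad
U_0=\mathcal EZ_0,\qquad G_0=(\Delta+k^2)Z_0.
\]
Every term of $G_0$ contains a derivative of some $\chi_c$. Hence
\[
|\nabla^jZ_0|\le C_j\ell^{2-j}e^\phi,\qquad\|U_0\|_j\le C_j,\qquad\|G_0\|_j\le C_j/M.
\]

\emph{Step 2: $U_0$ is seldom small.} The operator $\mathcal E$ sends $\ell_c^2p_ce^{\zeta_c\cdot x}$ to the same exponential multiplied by
\[
\ell_c^2\bigl((\zeta_c\cdot p_c)\zeta_c+k^2p_c\bigr).
\]
For $c=0$ this vector is $p_0$. For $c\ne0$ it is bounded, and its component along $p_c$ is $1$. Consequently, for any $x\in\Omega$ and $|y|\le10$,
\[
e^{-\phi(x)}U_0(x+\ell(x)y)=e^{p\cdot y}\sum_c\Re\bigl(v_ce^{in_c\cdot y}\bigr)+O(1/M).
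\]
Here $p=\ell(x)\nabla\phi(x)$ has length at most $1$, the sum runs over the indices with $\chi_c(x)\ne0$, and $C^{-1}\le\max|v_c|\le C$.

The main terms on the right lie in a fixed compact family of real-analytic fields. No member of this family vanishes identically, since the vectors $\pm n_c$ are separated. By compactness, the measure of the subset of $\{|y|\le10\}$ on which such a field has length at most $t$ tends to zero with $t$, uniformly in the family. Thus, if $t$ is small and then $M$ is large, the set
\[
\mathcal B=\{|U_0|\le2te^\phi\}
\]
occupies an arbitrarily small fraction of every ball $B(x,10\ell(x))$.

\emph{Step 3: removing the residual where $U_0$ is small.} Take a second partition of unity $\varphi_i$, at scale $\ell$ and with bounded overlap, supported in balls $B(y_i,\ell(y_i))$. Let $\tilde\varphi_i$ be a cutoff at the same scale, equal to $1$ on the doubled ball and supported in the tripled ball. With $\Gamma(x)=-\cos(k|x|)/(4\pi|x|)$, put
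\[
TF=\sum_i\tilde\varphi_i\,\Gamma*(\varphi_iF),\qquad SF=(\Delta+k^2)TF-F.
\]
The kernel of $S$ involves derivatives of $\tilde\varphi_i$, so it avoids the singularity of $\Gamma$. Since $k\ell\le1$, rescaling the usual potential estimates gives
\begin{align}
|\nabla^jTF|&\le C\ell^{2-j}e^\phi\|F\|_1 &&(j\le2),\label{Test}\\
|\nabla^jSF(x)|&\le C_j\ell(x)^{-3-j}\int_{B(x,10\ell(x))}|F| &&(j\ge0).\label{Sest}
\end{align}

Let $\vartheta\in[0,1]$ be a fixed smooth function of $e^{-\phi}U_0/t$ which equals $1$ where $|U_0|\le te^\phi$ and vanishes outside $\mathcal B$. Then $\ell|\nabla\vartheta|\le C/t$. By Step 2 and (\ref{Sest}), we can fix $t<1/4$ so that, for all large $M$,
\[
\|S(\vartheta F)\|_0\le\tfrac12\|F\|_0.
\]
Solve $G=G_0-S(\vartheta G)$ by a Neumann series. By (\ref{Sest}), $G$ is smooth and $\|G\|_j\le C_j/M$. Set $Z=Z_0-T(\vartheta G)$ and $U=\mathcal EZ$. Then
\[
(\Delta+k^2)Z=(1-\vartheta)G,\qquad\|U-U_0\|_0\le C/(tM).
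\]
For large $M$ we therefore have $|U|\ge te^\phi/2$ wherever $|U_0|\ge te^\phi$, and in particular on the support of $1-\vartheta$. The matrix
\[
\eps=k^2I+\Sigma\bigl(-k^2(1-\vartheta)G,\,U\bigr)
\]
is smooth in $\Omega$. It satisfies $|\eps-k^2I|\le C/(tM)\le\delta$ once $M$ is large enough, and we now fix $M$. By (\ref{hertz}), $\curl\curl U=\eps U$ in $\Omega$.

\emph{Step 4: the remaining properties.} We have $|\nabla^jZ|\le C\ell^{2-j}e^\phi$ for $j\le2$. So $Z$, extended by zero, belongs to $C^2(\Real^3)$. Then $\curl U=k^2\curl Z$, and (\ref{hertz}) holds in distributions on $\Real^3$. This proves (i).

The zeros of $U$ in $\Omega$ lie in the open set $\{|U_0|<te^\phi\}$. There $Z$ solves the Helmholtz equation, so $U$ is analytic. Each component of this set has a boundary point in $\Omega$, and $U\ne0$ at such a point. So the zero set has measure zero, which gives (ii).

On $B_{M/k}$ we have $U_0=(\cos kz,\sin kz,0)$ and $\vartheta=0$. Hence $Z=Z_0$ on $B_{1/k}$, which gives (iii). Finally, (iv) follows from the bounds on all derivatives of $U_0$ and $G$, interior estimates for $(\Delta+k^2)Z=(1-\vartheta)G$, and the lower bound on $|U|$ on the support of $1-\vartheta$. In (iv), bounds ``at $x$'' are understood to hold on $B(x,\ell(x))$.
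\end{proof}

\subsection{Resonators with thin branches}

We call a bounded domain $\Omega\supset\overline{B_R}$ an \emph{extension} of $B_R$ if there is a diffeomorphism $\Psi$ of $\overline\Omega$ onto a ball $\overline{B_{R'}}$, with $R'>R$, which is the identity on $B_R$. No bound is placed on the derivatives of $\Psi$. An extension may therefore have arbitrarily long and thin branches.

\begin{lemma}\label{resonator}
There is $R=R(\rho_1)\ge1$ with the following property. Let $\Omega_j$ be extensions of $B_R$ with $|\Omega_j\setminus B_R|\to0$. Along a subsequence, there are real symmetric $\eps_j$ with $|\eps_j-k^2I|\le2\delta$ and real $U_j\in H(\curl,\Real^3)$ with $\|U_j\|_{L^2}=1$, such that:
\begin{itemize}
\item[(i)] $\curl\curl U_j=\eps_jU_j$ in $\Real^3$, $U_j=0$ outside $\Omega_j$, and $U_j\ne0$ almost everywhere in $\Omega_j$;
\item[(ii)] $\eps_j\to\eps_\infty$ pointwise in $B_R$, and $U_j\to U_\infty$ strongly in $L^2$ and weakly in $H(\curl)$, where $U_\infty=0$ outside $B_R$;
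\item[(iii)] every solution $F\in H(\curl,\Real^3)$ of $\curl\curl F=\eps_\infty F$ that vanishes outside $B_R$ is a multiple of $U_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
We first construct a weight on $\Omega=\Omega_j$. Put $s=|\Psi|$. Choose $0<d_j<1/(3j)$ so small that $d_j|\nabla^2s|\le|\nabla s|^2$ on $\overline\Omega\setminus B_R$. Choose a smooth positive function $w$ on $[0,R')$ with $|w'|\le1$ and
\[
w(s)=R-s\ \ (s\le R-d_j),\qquad w(s)\le d_j\ \ (s\ge R-d_j),\qquad w(s)=R'-s\ \mbox{ near }R'.
\]
Let $\chi\ge0$ be a fixed smooth function equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,\infty)$. With $A=2/\mu$, set
\[
\phi(x)=-A\int_0^{s(x)}\frac{\chi(y/R)}{w(y)}\,dy.
\]
Where $s\ge2R/3$ we have $w|\nabla^2s|\le|\nabla s|^2$. Outside $B_R$ this holds by the choice of $d_j$, and inside $B_R$ it holds because $w\le s=|x|$. In this region, therefore,
\[
|\nabla^2\phi|\le 2Aw^{-2}|\nabla s|^2=\mu|\nabla\phi|^2.
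\]
Where $s\le2R/3$ we have $|\nabla^2\phi|\le CA/R^2\le\mu k^2$, provided that $R$ is large. Also $\phi\le0$, and $\phi\to-\infty$ and $\ell\to0$ at $\partial\Omega$. So Lemma~\ref{envelope} applies. Call its output $\eps_j^0$ and $U_j$.

On each compact subset of $B_R$, the weight is independent of $j$ for large $j$. So a subsequence of $(\eps_j^0,U_j)$ converges in $C^\infty(B_R)$ to a limit $(\eps_\infty^0,U_\infty)$. The $U_j$ are uniformly bounded and $|\Omega_j\setminus B_R|\to0$. Hence they converge in $L^2(\Real^3)$ to $U_\infty$ extended by zero. Since $\|\curl U_j\|^2=\int\eps_j^0U_j\cdot U_j$, they also converge weakly in $H(\curl)$, and $U_\infty$ solves the limit equation in $\Real^3$.

It remains to arrange (iii). Let $U_*=(\cos kz,\sin kz,0)$. Let $\psi_0\ge0$ be smooth, supported in $B_{1/k}$, and positive on $B_{1/(2k)}$. The matrix $H=\psi_0(I-U_*U_*^T)$ is nonnegative, and $HU_j=0$ for all $j$. We claim that $\eps_j=\eps_j^0+tH$ satisfies (iii) for all small $t>0$.

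If not, there are $t_i\downarrow0$ and solutions $F_i$ for $\eps_\infty^0+t_iH$ that vanish outside $B_R$, have norm one, and are orthogonal to $U_\infty$. By Lemma~\ref{compact}, a subsequence converges weakly to a nonzero solution $F\perp U_\infty$ for $\eps_\infty^0$. Testing the equations for $F_i$ and $F$ against each other gives $\int HF_i\cdot\overline F=0$. In the limit, $HF=0$.

Thus $F=\varphi U_*$ on $B_{1/(2k)}$ for a scalar function $\varphi$. On this ball $(\Delta+k^2)F=0$ and $\dv F=0$. So $\varphi$ is smooth, and
\[
(\Delta\varphi)U_*+2(\partial_z\varphi)\,\partial_zU_*=0,\qquad\nabla\varphi\cdot U_*=0.
\]
The first equation gives $\partial_z\varphi=0$. The second then gives $\nabla\varphi=0$, since $U_*$ rotates with $z$. So $F$ equals a multiple of $U_\infty$ on an open set.

A solution of the time-harmonic Maxwell system with locally Lipschitz, real, positive definite coefficients on a connected domain vanishes identically if it vanishes on an open subset \cite{NW}. Since $\eps_\infty^0$ is smooth inside $B_R$, it follows that $F$ is a multiple of $U_\infty$. This is a contradiction, and the claim is proved. Finally, fix $t>0$ as in the claim with $t|H|\le\delta$, and normalize the $U_j$.
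\end{proof}

\section{Realization by a dielectric composite}

Let $a\ge3R$, and let $n$ be as in Lemma~\ref{factor}. A layer of thickness $3R$ holds $\lfloor a/(3R)\rfloor^2$ disjoint closed balls of radius $R$ in each cell. We can therefore place $n$ cores per cell in $\{d>4\}$ with
\[
b\le CR^3K^2.
\]
Fix this $b$. Then construct $\mathcal Y$, $P_\nu$ and $\lambda_\nu$ as in Section 4. They do not depend on the permittivity in the cores.

\subsection{Connecting the cores to the gaps}

Let $\|\cdot\|_*$ be the dual norm of the space of $\alpha$-periodic $H(\curl)$ fields.

\begin{lemma}\label{wiring}
For $j=1,2,\dots$ there are extensions $\Omega_{\nu j}$ of the $n$ cores, contained in the slab, and real fields $P_{\nu j}\in L^2$ vanishing outside $\Omega_{\nu j}$, with the following properties. For each $j$, the sets $\Omega_{\nu j}$ and all their period translates are pairwise disjoint. The volume of $\Omega_{\nu j}$ outside its core tends to zero, and
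\[
\sup_\alpha\|P_{\nu j}^\alpha-P_\nu^\alpha\|_*\to0.
\]
\end{lemma}

\begin{proof}
We make several approximations, each with arbitrarily small error.

First multiply $P_\nu$ by a wide smooth cutoff in $x'$. This convolves $\hat P_\nu$ with a rapidly decreasing approximate identity, so it changes $P_\nu^\alpha$ little in $L^2$, uniformly in $\alpha$. After mollification, $P_\nu$ is smooth and compactly supported in the gaps. From now on the supports stay in a fixed compact set. It therefore suffices to approximate in the dual of $H(\curl,\Real^3)$, whose norm is equivalent to $\|P\|_{H^{-1}}+\|\dv P\|_{H^{-1}}$.

Next write each $P_\nu$ as a finite sum of terms $\varphi e_i$, with $\varphi$ smooth and supported in a set of diameter less than $a$. To each term assign a closed tube around a circle parallel to $e_i$ in the torus $\Real^3/a\Z^3$. The tubes for all terms and all $\nu$ can be taken pairwise disjoint, with arbitrarily small total volume. Let $w$ be a smooth function of mean one, supported in the tube and independent of $x_i$. Replace the term by
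\[
\varphi(x)\,w(Nx)\,e_i,\qquad N\in\mathbb N.
\]
Its divergence is $(\partial_i\varphi)\,w(Nx)$. As $N\to\infty$, the term and its divergence converge weakly in $L^2$ to $\varphi e_i$ and $\partial_i\varphi$, and hence strongly in $H^{-1}$. The supports of the new terms and all their period translates are pairwise disjoint, and they have small volume per cell.

By Vitali's covering theorem, a further small change in $L^2$ leaves each $P_\nu$ supported in finitely many closed balls inside these supports. All these balls and their translates are pairwise disjoint.

Join each ball belonging to $P_\nu$ to the $\nu$th core by an arc in the slab. Choose the arcs to avoid, except at their ends, all balls, cores and their translates. By general position in dimension three, we may take the projections of the arcs to $(\Real^2/a\Z^2)\times(-b,0)$ to be embedded and disjoint. Let $O_\nu$ be a thin connected neighborhood of the $\nu$th core together with its arcs and balls. These neighborhoods and their translates are disjoint, and their volume outside the cores is small.

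Use coordinates centered at the core, and take $R'>R$ with $\overline{B_{R'}}\subset O_\nu$. Shrinking each small ball and sliding it along its arc gives a diffeomorphism $\Psi$ of $\Real^3$, supported in $O_\nu\setminus\overline{B_R}$, that carries all these balls into $B_{R'}$. Then $\Psi^{-1}(B_{R'})\subset O_\nu$ is the required extension.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Step 1: the anisotropic medium.} Apply Lemma~\ref{resonator} to the domains $\Omega_{\nu j}$ for each $\nu$, passing to a common subsequence. This gives coefficients $\eps_{\nu j}$ and modes $U_{\nu j}$. Let $\rho_j$ be the periodic permittivity equal to $\eps_{\nu j}$ on $\Omega_{\nu j}$, to $1+i\gamma$ on the rest of the interior, and to $1$ elsewhere. Then $\rho_j$ converges boundedly in measure on each cell to a background $\rho_\infty$ of the type considered in Section 4. On the $\nu$th core, $\rho_\infty=\eps_{\nu\infty}$.

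We modify the currents slightly. Since $U_{\nu j}\ne0$ almost everywhere in $\Omega_{\nu j}$, an arbitrarily small change in $L^2$ makes $|P_{\nu j}|/|U_{\nu j}|$ bounded. Also
\[
\int P_{\nu j}\cdot U_{\nu j}=\langle P_{\nu j}^0,U_{\nu j}^0\rangle\longrightarrow\langle P_\nu^0,U_{\nu\infty}^0\rangle=0,
\]
because the gaps do not meet the cores. After subtracting a small multiple of $U_{\nu j}$, we may thus assume that $P_{\nu j}\perp U_{\nu j}$. The conclusions of Lemma~\ref{wiring} are preserved.

Put $\Sigma_{\nu j}=\Sigma(P_{\nu j},U_{\nu j})$. This matrix field is bounded for each $j$. Choose $s_j>0$ such that $s_j(1+\max_\nu\|\Sigma_{\nu j}\|_\infty)\to0$. Define the periodic permittivity
\[
\tilde\rho_j=\rho_j+s_j\Sigma_{\nu j}-s_j^2\lambda_\nu I\quad\mbox{on }\Omega_{\nu j},
\]
with $\tilde\rho_j=\rho_j$ outside these sets and their translates.

Let $E$ be a solution for $\tilde\rho_j$. The fields $U_{\nu j}^\alpha$ are orthonormal, so we may write
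\[
E=F+s_j^{-1}\sum_\nu c_\nu U_{\nu j}^\alpha,\qquad F\perp U_{\nu j}^\alpha.
\]
For every $\alpha$, each $U_{\nu j}^\alpha$ is an exact solution of the equation with permittivity $\rho_j$. Hence
\begin{equation}\label{Feq}
\curl\curl F-\rho_jF=\sum_\nu c_\nu\bigl(P_{\nu j}^\alpha-s_j\lambda_\nu U_{\nu j}^\alpha\bigr)+(\tilde\rho_j-\rho_j)F.
\end{equation}
Test this equation with $U_{\nu j}^\alpha$. The left side gives zero, because $\rho_j$ is real symmetric where that mode is nonzero. The right side gives $-s_j\lambda_\nu c_\nu+s_j\langle F,P_{\nu j}^\alpha\rangle$. Thus
\begin{equation}\label{ceq}
c_\nu=\lambda_\nu\langle F,P_{\nu j}^\alpha\rangle.
\end{equation}

\emph{Step 2: passage to the limit.} Consider solutions for $\tilde\rho_j$ along any sequence $j\to\infty$, with arbitrary quasi-momenta $\alpha_j$, and suppose that
\[
\|F_j\|_{L^2(Q)}+|c_j|+\|f_j\|
\]
is bounded. We may take $\alpha_j$ in the closed Brillouin zone. Along a subsequence, $\alpha_j\to\alpha$, $c_j\to c$, $f_j\rightharpoonup f$ and $F_j\rightharpoonup F$.

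Outside the slab $F_j=E_j$. The bound on $Q$ shows that the Fourier coefficients of $r_j$ and $g_j$ decay exponentially in $|\xi|$, uniformly in $j$. So $r_j\to r$ and $g_j\to g$ strongly, and $F$ has the expansions (\ref{rad}).

The right side of (\ref{Feq}) converges locally in the dual of $H(\curl)$ to $\sum c_\nu P_\nu^\alpha$. By Lemma~\ref{compact}, $F_j\rightharpoonup F$ locally in $H(\curl)$. So (\ref{ceq}) gives $c_\nu=\lambda_\nu\langle F,P_\nu^\alpha\rangle$ in the limit. Also $\rho_jF_j\rightharpoonup\rho_\infty F$. By Lemma~\ref{factor}, $F$ solves the ideal problem (\ref{ideal}) with object $f$. In addition, $F\perp U_{\nu\infty}^\alpha$ for all $\nu$.

\emph{Step 3: uniform estimates.} Suppose in Step 2 that $\|f_j\|\to0$. By Lemma~\ref{ideallemma}, $F$ vanishes outside the cores. By Lemma~\ref{resonator}(iii) and orthogonality, $F=0$, and therefore $c=0$. Lemma~\ref{compact}, together with (\ref{rad}) near the object plane, now gives $F_j\to0$ in $L^2(Q)$.

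Normalizing a putative sequence of counterexamples, we conclude that there is $C''$ such that
\begin{equation}\label{apriori}
\|F\|_{L^2(Q)}+|c|\le C''\|f\|
\end{equation}
for all large $j$, all $\alpha$ and all solutions.

Next suppose that (\ref{est}), with $\eta/2$ in place of $\eta$ and the constant of Lemma~\ref{ideallemma}, fails for infinitely many $j$. Normalize the offending solutions by $\|f_j\|=1$. By (\ref{apriori}), Step 2 applies. Since $m$ is continuous and has compact support, $m(D)f_j\to m(D)f$ strongly. So the left sides of (\ref{est}) converge. The norms on the right sides are lower semicontinuous. For the term with $1_{|D|>K}$, this uses the fact that $\{|\xi|>K\}$ is open.

The limit $F$ would then violate Lemma~\ref{ideallemma} by at least $\eta/2$. Hence (\ref{est}) holds with $\eta/2$ for all large $j$.

\emph{Step 4: isotropic materials.} Fix such a $j$, large enough that (\ref{apriori}) holds and that $|\tilde\rho_j-k^2I|\le3\delta$ on every $\Omega_{\nu j}$. By (H2), on each $\Omega_{\nu j}$ there are coefficients with values in $\{1,\rho_1\}$ that H-converge to $\tilde\rho_j$. Repeat them periodically, and keep the values $1$ and $1+i\gamma$ elsewhere. This gives scalar permittivities $\rho^{(l)}$ of the required form. We also allow an added absorption of size at most $1/l$ in the slab.

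Take any sequence of solutions for these media, with $l\to\infty$, arbitrary quasi-momenta, and $\|E_l\|_{L^2(Q)}+\|f_l\|$ bounded. By Lemma~\ref{compact} and (H1), applied in each $\Omega_{\nu j}$, a subsequence converges weakly to a solution for $\tilde\rho_j$. The images and reflections converge strongly, as in Step 2. If $f_l\to0$, the limit is zero by (\ref{apriori}), and Lemma~\ref{compact} makes the convergence strong.

The two contradiction arguments of Step 3 can now be repeated. For all large $l$ they give $\|E\|_{L^2(Q)}\le C'\|f\|$ and (\ref{est}) with $\eta$, uniformly in $\alpha$ and in the added absorption. Any such $\rho^{(l)}$ proves the theorem. \qed

\section{Conclusions}

At a single frequency and in three dimensions, neither a negative index nor a large contrast is needed for a flat, nearly translation-invariant lens of arbitrarily fine resolution. What is needed is thickness. For large $K$, restoring wave numbers up to $K$ takes a slab whose thickness is of order $K^2/\omega^3$, which amounts to a bounded number of cubic wavelengths for each resolved element of the image.

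The result has two main limitations. First, the resonances used are extremely narrow. The compactness argument gives no bound on the smallest feature size, on the usable range of frequencies, or on the absorption that can be tolerated inside the resonators. The sensitivity reported in \cite{DS} is therefore not removed.

Second, the lens contains a weak absorber and treats a thin annulus of grazing waves imperfectly. Both features serve to exclude stray guided modes. We do not know whether the estimates, uniform in quasi-momentum, can be obtained with lossless materials alone. The method is also restricted to three dimensions, since it relies on compactly supported modes and on connections that pass one another without meeting.

\end{document}
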